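\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\C}{\mathbb{C}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\eu}{\mathrm{e}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Limit Cycles of the $R\rho R$ Algorithm \\ with Any Constant Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $R\rho R$ algorithm and its diluted version are widely used for maximum-likelihood quantum state tomography.
In 2007, \v{R}eh\'a\v{c}ek, Hradil, Knill, and Lvovsky left open whether the diluted algorithm with a constant step size can approach a limit cycle.
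We prove that it can, for every constant step size, even when started at the maximally mixed state.
For each step size and each dimension $d \geq 3$, we construct an informationally complete measurement and a true state for which the algorithm is statistically inconsistent.
With probability tending to one as the sample size grows, the iterates converge to a cycle that is almost orthogonal to both the true state and the maximum-likelihood estimate.
For each step size, we also construct a specially chosen sample of local Pauli outcomes, on many qubits, on which the algorithm converges to a cycle.
For the undiluted algorithm, this sample can be chosen so that every iterate is almost orthogonal to every maximum-likelihood estimate.
The results assume exact arithmetic and do not apply when line search is used.
\end{abstract}

\section{Introduction}

Maximum-likelihood (ML) quantum state tomography with rank-one measurements is the convex problem
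\begin{equation}
f^\star = \min_{\rho \in \mathcal{D}} f(\rho), \qquad
f(\rho) := -\sum_i w_i \log p_i(\rho), \qquad p_i(\rho) := a_i^* \rho a_i .
\tag{P}\label{eq_problem}
\end{equation}
Here $\mathcal{D}$ is the set of \emph{states}, the positive semi-definite $d \times d$ matrices of unit trace.
The non-zero vectors $a_i \in \C^d$ are the observed \emph{outcomes}, and the \emph{weights} $w_i > 0$ are their relative frequencies.
We call the finite list $(w_i, a_i)$ a \emph{data-set}.

A standard method for \eqref{eq_problem} is the iteration
\begin{equation}
\rho_{k+1} = \frac{G(\rho_k)\rho_k G(\rho_k)}{\tr [ G(\rho_k)\rho_k G(\rho_k) ]}, \quad
G := (1-\theta) I + \theta R, \quad
R(\rho) := \sum_i \frac{w_i a_i a_i^*}{p_i(\rho)} ,
\label{eq_iteration}
\end{equation}
with a step size $\theta \in (0,1]$.
The case $\theta = 1$ is the $R\rho R$ algorithm \cite{Hradil1997,Hradil2004,Lvovsky2004}.
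The case $\theta < 1$ is the diluted $R\rho R$ algorithm \cite{Rehacek2007}, with dilution parameter $\theta/(1-\theta)$.

Li, Riofr\'{\i}o, and Cevher \cite{Li2018} compared both methods with mirror descent with Armijo line search, on experimental Pauli measurement data.
They ran the diluted algorithm with exact line search in order to have a convergence guarantee, and found that the line search makes it slow.
The undiluted algorithm is typically much faster, but has no guarantee because of the following example.

\begin{example}[\cite{Rehacek2007}] \label{exp_known}
Let $d = 2$, and give the two standard basis vectors weights $1/3$ and $2/3$.
For $\theta = 1$, the iterates alternate between $I/2$ and $\diag(1/5, 4/5)$.
\end{example}

This example is degenerate.
Its measurement does not determine the state, and the numerical tests in \cite{Rehacek2007} indicate that any $\theta < 1$ removes the cycle.
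One may therefore hope that line search is unnecessary for informationally complete measurements, for large samples, for Pauli measurements, or for some small universal step size.
We show that none of these conditions suffices.

\subsection{Related work}

\v{R}eh\'a\v{c}ek et al. \cite{Rehacek2007} showed that a small enough step, depending on the iterate and the data, does not decrease the likelihood.
In their appendix, they note that a limit cycle cannot be excluded when the step size is fixed.
They also report that the undiluted algorithm had converged in all practical cases studied.
Gon\c{c}alves et al. \cite{Goncalves2014} studied the diluted algorithm with Armijo line search.

The closest negative result is due to Oberender \cite{Oberender2025}.
He constructed non-optimal fixed points of \eqref{eq_iteration}, and pointed out that the earlier convergence proofs implicitly assume a full-rank limit.
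In his examples the iteration is started at a rank-deficient state.
The cycles constructed here attract an open set of initial states that contains $I/d$.
We know of no earlier example of an attracting non-trivial cycle on informationally complete data.

Line search is not needed by every method for \eqref{eq_problem}.
Lin, Cheng, and Li \cite{Lin2021} proved an $O(\log d / k)$ rate for the averaged iterates of the update $\rho_{k+1} \propto \exp(\log \rho_k + \log R(\rho_k))$.

Our construction borrows two classical ideas.
The first is that an unstable linear system that contracts volume can be stabilized by periodically exchanging its expanding and contracting directions.
This is the principle of vibrational control \cite{Meerkov1980}, and a similar exchange underlies the Bochi--Ma\~n\'e theorem \cite{Bochi2002}.
The second is the approximation of bosonic coherent states by symmetric states of many qubits \cite{Arecchi1972}.

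\subsection{Contributions}

Theorem \ref{thm_main} shows that no constant step size makes \eqref{eq_iteration} a consistent estimator for all informationally complete measurements, in any dimension $d \geq 3$.
The measurement in that theorem is designed for the given step size.
Theorem \ref{thm_pauli} shows that limit cycles also occur for local Pauli measurements, the setting of \cite{Haffner2005,Li2018}, on specially chosen samples with many qubits.
Both proofs use a local model of the iteration near a pure state, in which rare outcomes can modify individual steps of an orbit independently.

\section{The $R\rho R$ Algorithm with a Constant Step Size}

We write $\mu := 1 - \theta$, and denote the map in \eqref{eq_iteration} by $\Phi$.
It does not change when an outcome is multiplied by a non-zero scalar.
It is smooth on the open set of unit-trace Hermitian matrices where all $p_i$ and $Z := \tr(G\rho G)$ are positive.
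Since $\tr(G\rho) = 1$, the Cauchy--Schwarz inequality gives $Z \geq 1$ on states.

\begin{algorithm}[t]
\caption{$R\rho R$ with a Constant Step Size}
\label{alg}
\begin{algorithmic}[1]
\Require A data-set and $\theta \in (0,1]$
\State $\rho_0 \leftarrow I/d$
\For{$k = 0, 1, \ldots$}
\State $G_k \leftarrow (1-\theta) I + \theta R(\rho_k)$
\State $\rho_{k+1} \leftarrow G_k \rho_k G_k / \tr(G_k \rho_k G_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

A state $\rho^\star$ solves \eqref{eq_problem} if and only if $R(\rho^\star) \leq I$.
In that case $R(\rho^\star)\rho^\star = \rho^\star$, so $\rho^\star$ is a fixed point of $\Phi$.
Hence a cycle of period greater than one contains no solution.

A \emph{rank-one measurement} is a finite family of vectors $a_i$ with $\sum_i a_i a_i^* = I$.
In the state $\rho$, it produces $a_i$ with probability $a_i^* \rho a_i$.
It is \emph{informationally complete} if the matrices $a_i a_i^*$ span the Hermitian matrices.
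Every data-set is the exact outcome distribution of some measurement.

\begin{lemma} \label{lem_typical}
Let $\rho^\star$ solve \eqref{eq_problem}.
There is a rank-one measurement that, in the state $\rho^\star$, produces a multiple of $a_i$ with probability $w_i$ for every $i$.
\end{lemma}

\begin{proof}
Rescale $a_i$ by $\sqrt{w_i / p_i(\rho^\star)}$.
The resulting rank-one matrices sum to $R(\rho^\star) \leq I$.
Complete them with a spectral decomposition of $I - R(\rho^\star)$.
The new outcomes have probability zero.
\end{proof}

\begin{definition}
Let $\Phi$ be a $C^1$ map on an open subset of a finite-dimensional real affine space.
A cycle of least period $L$ is \emph{attracting} if the derivative of $\Phi^L$ on the cycle has spectral radius less than one.
Its \emph{basin} is the set of points whose orbits converge to it.
\end{definition}

We will use the following standard fact repeatedly.
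A proof is in Appendix \ref{app_persistence}.

\begin{lemma} \label{lem_persistence}
Suppose that $\Phi_j \to \Phi$ in $C^1$ on compact sets, and that $x_j \to x$, where $x$ is in the basin of an attracting cycle of $\Phi$.
For large $j$, the orbit of $x_j$ under $\Phi_j$ converges to an attracting cycle of $\Phi_j$ of the same period.
Moreover, these orbits tend to the orbit of $x$, uniformly in time.
The same holds if the $k$-th step is perturbed by an error $\Delta_{j,k}$, provided that $\sup_k \norm{\Delta_{j,k}} \to 0$ as $j \to \infty$ and $\Delta_{j,k} \to 0$ as $k \to \infty$.
\end{lemma}

\section{Local Dynamics Near a Pure State}

Let $e_0, \ldots, e_{d-1}$ be the standard basis, and set $E_i := e_i e_i^*$.
We identify $\C^{d-1}$ with $e_0^\perp$.
For a small scale $h > 0$, we describe matrices near $E_0$ by a vector $\zeta \in \C^{d-1}$ and a Hermitian matrix $V$:
\begin{equation}
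\rho \propto D \begin{pmatrix} 1 & \zeta^* \\ \zeta & \zeta\zeta^* + V \end{pmatrix} D, \qquad D := \diag(1, h, \ldots, h) .
\label{eq_chart}
\end{equation}
States correspond to $V \geq 0$, and pure states to $V = 0$.

\begin{definition}
Fix $\Lambda \geq 0$ and finitely many \emph{triples} $(v_j, q_j, \beta_j)$, with $v_j > 0$, $0 \neq q_j \in \C^{d-1}$, and $\beta_j \in \C$.
The data-set $\mathcal{S}_h$ consists of
\begin{enumerate}
\item the \emph{rare outcomes} $q_j - h \bar{\beta}_j e_0$, with weights $h^2 v_j$;
\item the two \emph{frequent outcomes} $e_0 \pm \iu\sqrt{\Lambda}\, e_1$, which share the remaining weight equally.
\end{enumerate}
Its \emph{local model} is the map $\Psi(\zeta, V) := (\mu\zeta + \theta F, \, TVT)$, where
\begin{gather*}
F := \Lambda \bar{\zeta}_1 e_1 + \sum_j \frac{v_j (q_j^*\zeta - \beta_j)}{\pi_j} q_j , \qquad
T := \mu I + \theta \Big( \Lambda e_1 e_1^* + \sum_j \frac{v_j}{\pi_j} q_j q_j^* \Big), \\
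\pi_j := |q_j^*\zeta - \beta_j|^2 + q_j^* V q_j .
\end{gather*}
The model is defined where all $\pi_j$ are positive.
\end{definition}

Whenever we add outcomes to $\mathcal{S}_h$, their weights are taken equally from the two frequent outcomes.

\begin{lemma} \label{lem_model}
In the coordinates \eqref{eq_chart}, the map $\Phi$ of $\mathcal{S}_h$ converges to $\Psi$ in $C^1$ on compact sets as $h \to 0$.
The convergence is locally uniform in the triples.
The limit is unchanged if we add a fixed number of bounded outcomes $z$, with weights $\omega$, such that $h/|z_0| \to 0$ and $\omega/(h|z_0|^2) \to 0$.
\end{lemma}

The proof is a calculation, given in Appendix \ref{app_model}.

For $\Lambda > 1$, the frequent outcomes alone have the ML estimate $E_1$, and $E_0$ is an unstable fixed point.
We will choose the rare outcomes to hold the iterates near $E_0$.
Their total weight is too small to move the ML estimate away from $E_1$.

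\section{Main Results}

Distances between states are measured by $\frac12 \norm{\cdot}_1$, so orthogonal states are at distance one.

\begin{theorem} \label{thm_main}
Let $\theta \in (0,1]$, $\delta \in (0,1)$, and $d \geq 3$.
There exist an informationally complete rank-one measurement on $\C^d$, a state $\rho^\natural$ within $\delta$ of $E_1$, and constants $c, C > 0$, all depending on $\theta$, $\delta$, and $d$, with the following property.
Run Algorithm \ref{alg} on $n$ independent outcomes drawn in the state $\rho^\natural$.
With probability at least $1 - C\eu^{-cn}$, the ML estimate is unique and within $\delta$ of $E_1$, and the following hold.
\begin{enumerate}
\item The iterates converge to an attracting cycle of period at least three, whose points are within $\delta$ of $E_0$.
If $\theta = 1$, the period is three, and $f - f^\star \geq 1/\delta$ on the cycle.
\item If $d$ exceeds a threshold depending on $\theta$ and $\delta$, then every iterate $\rho_k$ with $k \geq 1$ is within $\delta$ of $E_0$ and satisfies $f(\rho_k) - f^\star \geq 1/2$.
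\end{enumerate}
\end{theorem}

A \emph{Pauli outcome} is a tensor product of vectors from the list $(1,0)$, $(0,1)$, $(1,\pm 1)$, $(1, \pm\iu)$.
These are the outcomes obtained by measuring each qubit in a Pauli basis.

\begin{theorem} \label{thm_pauli}
The following hold.
\begin{enumerate}
\item For every $\theta \in (0,1]$ and every large enough $m$, there is a finite sample of Pauli outcomes on $2m$ qubits on which Algorithm \ref{alg} converges to an attracting cycle of period at least three.
\item Let $\theta = 1$ and $\delta \in (0,1)$.
On some number of qubits, there is a finite sample of Pauli outcomes on which Algorithm \ref{alg} converges to a cycle of period three, and every iterate satisfies $f(\rho_k) - f^\star \geq 1/\delta$ and is at distance at least $1-\delta$ from every ML estimate.
\end{enumerate}
\end{theorem}

Three restrictions should be kept in mind.
First, the step size is fixed before the data, so the theorems do not cover line search or a step size computed from the data.
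Second, in small dimensions our iterates pass close to $E_1$ before they are captured near $E_0$; the second statements of both theorems exclude such a visit.
Third, the samples in Theorem \ref{thm_pauli} use the Pauli bases with unequal frequencies, and we do not claim that they are typical for any state.

\section{Proof of Theorem \ref{thm_main}}

We first construct an attracting cycle of the local model.
We then modify $\mathcal{S}_h$ in two ways so that $I/d$ lies in the basin, one for each statement.
Finally, we pass from these data-sets to random samples.
Throughout, $\lambda := \mu + \theta\Lambda$.
The condition $\lambda\mu < 1$ below holds for all $\Lambda \in (1,2]$, and for all $\Lambda > 1$ if $\theta = 1$.

\subsection{An Attracting Cycle of the Local Model}

Denote by $F^{\parallel}$ the part of $F(0,0)$ contributed by the triples with $q_j$ parallel to $e_1$.

\begin{proposition} \label{prop_cycle}
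Let $\Lambda > 1$ satisfy $\lambda\mu < 1$.
Let $u, u' \in \mathbb{R}^{d-1}$ be orthogonal to $e_1$, with $u^\top u' = -2$.
There is a list of at most $14$ triples with the following properties.
\begin{enumerate}
\item Each $q_j$ is a positive multiple of $e_1$, $e_1 + u$, or $e_1 + u'$.
Each $\beta_j$ is non-zero, and the list is invariant under complex conjugation.
\item The local model has an attracting cycle of period $L \geq 3$ whose basin contains $(0,0)$.
\item If $\theta = 1$, then $L = 3$, and the basin also contains $(F^\parallel, 0)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: an unstable cycle.}
For large $Y$, set $b := (\lambda-1)Y + 1/Y$ and
\[
\varphi(y) := \lambda y + 1/y - b , \qquad y > 0 .
\]
Then $\varphi(Y) = Y$.
Fix $Y > 1$ so large that $b > 2\sqrt{\lambda}$ and $\bar\lambda\mu < 1$, where $\bar\lambda := \lambda + 4\lambda^2/b^2$.
The two inverse branches $g_\pm$ of $\varphi$ are continuous on $[0,Y]$ and satisfy
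\[
\frac{1}{b+Y} \leq g_- < \frac{1}{\sqrt\lambda} < \frac{b}{2\lambda} \leq g_+ \leq Y .
\]
For any $L \geq 3$, the map $g_- \circ g_+^{L-1}$ therefore has a fixed point $y_0$.
Set $y_k := \varphi^k(y_0)$.
Among $y_0, \ldots, y_{L-1}$, only $y_0$ is below $1/\sqrt\lambda$, so this cycle has least period $L$.

Take the single triple $(1/\theta, e_1, -y_0)$.
Temporarily, subtract the constant $b' e_1$ from the first component of $\Psi$, where $b' := b - (\lambda-1)y_0 > 0$.
The resulting map has the cycle $(\zeta^{(k)}, 0)$, where $\zeta^{(k)} := (y_k - y_0)e_1$.
At the $k$-th point,
\[
T = \diag(\alpha_k, \mu, \ldots, \mu), \qquad \alpha_k := \lambda + y_k^{-2} .
\]
Here $\alpha_k \leq \bar\lambda$ for $1 \leq k < L$, and $\alpha_0$ is bounded independently of $L$.
The derivative of the first component with respect to $\zeta$ is
\begin{equation}
\xi \mapsto \mu\xi + (\theta\Lambda - y_k^{-2}) \bar\xi_1 e_1 .
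\label{eq_tangent}
\end{equation}

\emph{Step 2: modifying one step.}
Let $q$ be real with $q_1 \neq 0$, and let $\omega \in \{1, \iu\}$.
For a small $\eta > 0$, a \emph{switch} $(q,\omega)$ at step $k$ is the pair of triples
\[
\big( \eta^2/(2\theta), \; q, \; q^\top\zeta^{(k)} \pm \eta\omega \big) .
\]
Near each point of the cycle, use the coordinates $\zeta = \zeta^{(l)} + \eta\xi$ and $V = \eta^2 W$, and let $\eta \to 0$.
All limits in this step hold in $C^1$ near $(\xi, W) = (0,0)$.

For $l \neq k$, we have $q^\top(\zeta^{(l)} - \zeta^{(k)}) \neq 0$.
The switch then changes $F$ and $T$ by $O(\eta^2)$, and disappears in the limit.
For $l = k$, its contributions to the next value of $\xi$ and to $T$ are, respectively,
\[
\frac12 \sum_\pm \frac{(q^\top\xi \mp \omega)\, q}{|q^\top\xi \mp \omega|^2 + q^\top W q} ,
\qquad
\frac12 \sum_\pm \frac{q q^\top}{|q^\top\xi \mp \omega|^2 + q^\top W q} .
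\]
The first expression vanishes at the origin, so the origins form a cycle of the limiting map.
The switch adds $-\omega^2 q q^\top \bar\xi$ to \eqref{eq_tangent}, and adds $qq^\top$ to $T$, at step $k$ only.

The next value of $W$ is $TWT$, whose derivative with respect to $\xi$ vanishes at $W = 0$.
The linearization is therefore block triangular.
The limiting cycle is attracting if two products over one period have spectral radius less than one: that of the derivatives in $\xi$, and that of the matrices $T$.

\emph{Step 3: choosing the switches.}
A switch with $q$ parallel to $e_1$ can add any real number to the coefficient of $\bar\xi_1$ in \eqref{eq_tangent}.
With at most one such switch at each of steps $1$ and $2$, make this coefficient $-\mu$ at step $1$ and $+\mu$ at step $2$.
The maps $\xi_1 \mapsto \mu(\xi_1 - \bar\xi_1)$ and $\xi_1 \mapsto \mu(\xi_1 + \bar\xi_1)$ compose to zero.
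The first product thus has spectral radius $\mu^L < 1$.
These switches increase $\alpha_1$ and $\alpha_2$ to numbers $\alpha_1'$ and $\alpha_2'$, which are bounded independently of $L$.

Next, add the two switches $(q,1)$ and $(q,\iu)$ at step $1$, with $q = \sqrt{\gamma/2}\,(e_1+u)$.
Do the same at step $2$, with $u'$ in place of $u$.
Their effects on \eqref{eq_tangent} cancel.
The matrices $T_1$ and $T_2$ at these two steps now satisfy
\[
T_1 e_1 = (\alpha_1' + \gamma)e_1 + \gamma u, \qquad T_2 e_1 = (\alpha_2' + \gamma)e_1 + \gamma u' .
\]
Choose $\gamma > 0$ such that
\[
e_1^\top T_2 T_1 e_1 = (\alpha_1' + \gamma)(\alpha_2' + \gamma) - 2\gamma^2 = 0 .
\]
Then $T_2T_1$ sends the expanding direction $e_1$ into the contracting subspace $e_1^\perp$, and its norm is bounded independently of $L$.
The second product, started at step $1$, is
\[
\Pi = \diag(P, \mu^{L-2}, \ldots, \mu^{L-2})\, T_2T_1 , \qquad 1 \leq P := \alpha_0 \prod_{k=3}^{L-1} \alpha_k = O(\bar\lambda^L) .
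\]
Since $\Pi_{11} = 0$, every entry of $\Pi^2$ is $O(P\mu^{L-2})$.
This tends to zero as $L \to \infty$, so we can fix $L$ with $\norm{\Pi^2} < 1$.
If $\theta = 1$, then $\Pi^2 = 0$ already for $L = 3$.

\emph{Step 4: returning to the local model.}
Apply Lemma \ref{lem_persistence} on the disjoint union of the $L$ coordinate neighborhoods.
For small $\eta$, we obtain an attracting cycle of period $L$ whose basin contains $(\zeta^{(0)},0) = (0,0)$.
If $\theta = 1$, then $F^\parallel - b'e_1 = \zeta^{(1)} + O(\eta^2)$, so the basin also contains $(F^\parallel - b'e_1, 0)$.
All $\beta_j$ are non-zero for small $\eta$, because $\zeta^{(1)}, \zeta^{(2)} \neq 0$.

Fix $\eta$, and replace the temporary constant by the triple $(b'B/\theta, e_1, B)$.
As $B \to \infty$, its contributions to $\theta F$ and $T$ tend to $-b'e_1$ and $0$, in $C^1$ on compact sets.
Lemma \ref{lem_persistence} completes the proof.
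We have used at most six switches and two other triples.
\end{proof}

\subsection{The Data-Set for Statement 1} \label{sec_small}

Set $\tau := \mu + \theta/\Lambda < 1$.
Choose $\Lambda > 1$ such that
\begin{equation}
\lambda\mu < 1 \quad \text{and} \quad \mu < \tau^{30} .
\label{eq_rates}
\end{equation}
Any $\Lambda$ close to one will do, and any $\Lambda > 1$ will do if $\theta = 1$.
Take the triples of Proposition \ref{prop_cycle} with $u = -u' = \sqrt2\, e_2$.
All outcomes of $\mathcal{S}_h$ then lie in $\mathcal{E} := \operatorname{span}\{e_0,e_1,e_2\}$, and they span $\mathcal{E}$.

\begin{proposition} \label{prop_steering}
For small $h$, one can add to $\mathcal{S}_h$ at most three outcomes in $\mathcal{E}$, of total weight $O(h^2)$, such that Algorithm \ref{alg} converges to an attracting cycle of period $L$ at distance $O(h)$ from $E_0$.
\end{proposition}

The first added outcome makes the approximate kernel of the iterates rotate.
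The second coincides with this approximate kernel at one time, and forces the next iterate to be almost pure.
The third sends that pure state to $E_0$.

\begin{proof}
Write $h = \varepsilon^4$.
All asymptotic notation refers to $\varepsilon \to 0$, with constants that may depend on $\theta$, $d$, $\Lambda$, and the triples.
The added outcomes will be real, so the data-set is invariant under conjugation and the iterates are real.
Write $\rho_k = A_kA_k^\top$, where
\[
A_0 = I/\sqrt d, \qquad A_{k+1} = G_kA_k / \norm{G_kA_k}_{\mathrm F} .
\]
On real states, the frequent outcomes alone give
\[
G^\circ(\rho) = \mu I + \frac{\theta}{\rho_{00} + \Lambda\rho_{11}} \diag(1,\Lambda,0,\ldots,0) .
\]
Call the corresponding orbit from $I/d$ the \emph{reference orbit}.
It is diagonal, and each ratio $\rho_{ii}/\rho_{11}$ with $i \neq 1$ shrinks by a factor of at most $\tau^2$ per step.
Hence $1 - \rho_{11} = O(\tau^{2k})$ along it.
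Consequently $G^\circ = \diag(\tau,1,\mu,\ldots,\mu) + O(\tau^{2k})$, and $\tau^{-2k}\rho_{00}$ tends to some $C_0 > 0$.

Let $K$ be the least integer with $\tau^K \leq \varepsilon^3$, and set
\[
\bar\kappa_k := \frac{\theta\varepsilon^8}{C_0\tau^{2k}} , \qquad
\bar t := \frac{\tau\bar\kappa_K}{1-\tau\mu} \asymp \varepsilon^2 .
\]

\emph{Step 1: the added outcomes.}
Let $(t,s)$ range over the rectangle
\begin{equation}
|t/\bar t - 1| \leq (1-\tau^2)/2, \qquad |s| \leq \varepsilon^7 .
\label{eq_box}
\end{equation}
All estimates below are uniform on this rectangle.
Add the outcome $b := e_0 + e_2$ with weight $\varepsilon^8$, and the outcome $z := e_2 - te_0 - se_1$ with weight $\varepsilon^{24}$.
If $\theta < 1$, reserve the weight $\varepsilon^{24}$ for a third outcome $c$.

Set $\psi := -z/t = e_0 + (s/t)e_1 - e_2/t$, and note that $s/t = o(h)$.
The map $\Phi$ sends the pure state along $\psi$ to the pure state along
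\begin{equation}
\frac{\mu\psi}{\norm{\psi}^2} + \theta\sum_i \frac{w_ia_i}{\psi^*a_i} .
\label{eq_pure}
\end{equation}
Let $g$ be this vector without the term for $c$.
In the sum, the frequent outcomes contribute $e_0 + o(h)$.
The rare outcomes with $q_j$ parallel to $e_1$ contribute $hF^\parallel + o(h)$, since $\beta_j \neq 0$.
The others contribute $O(h^2)$.
Therefore,
\[
g = \mu\psi/\norm{\psi}^2 + \theta(e_0 + hF^\parallel) + o(h) .
\]
If $\theta = 1$, the image of $\psi$ thus has coordinates $(F^\parallel + o(1), 0)$.
If $\theta < 1$, define
\[
c := e_0 - g = (\mu + O(\varepsilon^4))e_0 + O(\varepsilon^4)e_1 + O(\varepsilon^2)e_2 .
\]
Since $\psi^\top g = 1 - \theta\varepsilon^{24}$, we have $\psi^\top c = \theta\varepsilon^{24}$.
Hence \eqref{eq_pure} equals $g + c = e_0$, which has coordinates $(0,0)$.
In both cases the limiting coordinates lie in the basin given by Proposition \ref{prop_cycle}.
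The added outcomes satisfy the condition in Lemma \ref{lem_model}, so they do not change the local model.

\emph{Step 2: the first $K$ iterations.}
We prove by induction that, for $k < K$,
\begin{equation}
G_k = G^\circ(\rho_k) + \kappa_k bb^\top + O(\varepsilon^8), \qquad
\kappa_k := \frac{\theta\varepsilon^8}{b^\top\rho_kb} \asymp \bar\kappa_k .
\label{eq_induction}
\end{equation}
The constants will depend only on the reference orbit and the triples, so they do not grow during the induction.
Let $k \leq K$, and suppose that \eqref{eq_induction} holds at all earlier times.

Obtain $\tilde A_j$ from $A_j$ by multiplying every row, except row $1$, by $\tau^{-j}$.
The step with $G^\circ$ multiplies the rows of $A_j$ by smooth functions of $\rho_{00}$ and $\sum_{i \neq 1}\rho_{ii}$.
In terms of $\tilde A_j$, near the reference orbit, it is therefore within $O(\tau^{2j})$ in $C^1$ of multiplication by $\diag(1,1,\mu/\tau,\ldots,\mu/\tau)$.
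Products of the Lipschitz constants of these steps are bounded.
The other terms in \eqref{eq_induction} change $\tilde A_{j+1}$ by $O(\kappa_j + \varepsilon^8\tau^{-j}) = O(\varepsilon^2)$.
Since $K = O(\log(1/\varepsilon))$, the matrix $\tilde A_k$ is within $o(1)$ of its reference value.

This has three consequences.
The values $p_i(\rho_k)$ of the rare outcomes are bounded below, because each $q_j$ has a non-zero $e_1$-component.
The values for $b$ and $c$ are of order $\tau^{2k}$, which is at least of order $\varepsilon^6$.
Finally, $\kappa_k/\bar\kappa_k \to 1$ when $k \to \infty$ and $\varepsilon \to 0$.
Thus \eqref{eq_induction} holds at time $k$, apart from the contribution of $z$.

To bound that contribution, we follow the approximate kernel.
Write the restriction of $G_j$ to $\mathcal{E}$ as $\left(\begin{smallmatrix} H & r \\ r^\top & \gamma \end{smallmatrix}\right)$, with $H$ of size $2 \times 2$.
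Define $y_j = (t_j,s_j)^\top$ by
\[
y_0 := 0, \qquad y_{j+1} := (H + y_jr^\top)^{-1}(r + \gamma y_j) ,
\]
and set $z^{(j)} := e_2 - t_je_0 - s_je_1$.
By \eqref{eq_induction}, we have $H \geq (\tau - o(1))I$, $r = (\kappa_j, 0)^\top + O(\varepsilon^8)$, and $\gamma = \mu + O(\varepsilon^2)$.
Since $\mu < \tau$, the recursion is well defined and $y_j = O(\varepsilon^2)$.
It gives
\begin{gather*}
G_jz^{(j+1)} = \mu_jz^{(j)}, \qquad \mu_j := \gamma - r^\top y_{j+1} = \mu + O(\varepsilon^2), \\
H_{00}t_{j+1} = \kappa_j + \mu_jt_j + O(\varepsilon^8), \qquad
H_{11}s_{j+1} = \mu_js_j + O(\varepsilon^8) .
\end{gather*}
Hence $s_j = O(\varepsilon^8)$, and the ratios $t_j/\bar\kappa_j$ are bounded.
As $j \to \infty$ and $\varepsilon \to 0$, the recursion for these ratios tends to the contraction $x \mapsto \tau(1+\mu x)$.
Its fixed point is $\tau/(1-\tau\mu)$, so uniformly in $k \leq K$,
\begin{equation}
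t_k = \big(\tau^{2(K-k)} + o(1)\big)\bar t, \qquad s_k = O(\varepsilon^8) .
\label{eq_tilt}
\end{equation}
Also, since $Z \geq 1$,
\begin{equation}
A_k^\top z^{(k)} \text{ is a multiple of } e_2, \text{ of norm at most } \prod_{j<k}|\mu_j| .
\label{eq_kernel}
\end{equation}
The $e_0$-component of $A_k^\top z$ is therefore $(t_k - t)(A_k)_{00} + (s_k - s)(A_k)_{10}$.
For $k < K$, it has modulus at least of order $\varepsilon^5$, by \eqref{eq_box} and \eqref{eq_tilt}.
The outcome $z$ then contributes $O(\varepsilon^{14})$ to $G_k$.
This closes the induction.

\emph{Step 3: the choice of $(t,s)$.}
The map $(t,s) \mapsto (t_K,s_K)$ is continuous.
By \eqref{eq_tilt}, it maps the rectangle \eqref{eq_box} into itself.
Brouwer's theorem gives a fixed point, for which $z = z^{(K)}$.
By \eqref{eq_rates} and \eqref{eq_kernel},
\[
0 < \norm{A_K^\top z} \leq \tau^{30K} \leq \varepsilon^{90} .
\]
The norm is positive because each $G_j$ is positive definite on $\mathcal{E}$.

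\emph{Step 4: two more iterations.}
At time $K$, all outcomes other than $z$ contribute $O(1)$ to $G_K$.
Hence
\[
G_KA_K = \theta\varepsilon^{24}\, \frac{z\,(A_K^\top z)^\top}{\norm{A_K^\top z}^2} + O(1) .
\]
So $A_{K+1}$ is within $O(\varepsilon^{66})$ of a factor of the pure state along $\psi$.
At that pure state, Step 1 shows that every $\sqrt{p_i}$ is at least of order $\varepsilon^{26}$, and that $\norm{R} = O(\varepsilon^{-28})$.
The worst case in both bounds is the outcome $c$.
Passing from the pure state to $\rho_{K+1}$ changes each $p_i$ by a relative amount $O(\varepsilon^{40})$, and thus changes $GA$ by $O(\varepsilon^{12}) = o(h^2)$.

The coordinates of $\rho_{K+2}$ therefore tend to $(0,0)$ if $\theta < 1$, and to $(F^\parallel,0)$ if $\theta = 1$.
The result follows from Proposition \ref{prop_cycle} and Lemmas \ref{lem_persistence} and \ref{lem_model}.
\end{proof}

\subsection{The Data-Set for Statement 2} \label{sec_large}

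In high dimension, the first iteration can already reach the basin.
We give all outcomes but one a long extra component, and spread these components over many directions.
They then dominate $p_i$ at $I/d$, but have almost no effect afterwards.

\begin{lemma} \label{lem_lift}
Let $(w_i,a_i)_{i \geq 0}$ be a data-set that does not span its space $\C^{d'}$, with $\norm{a_0} = 1$.
Suppose that $a_0a_0^*$ is in the basin of an attracting cycle.
For each $m$, let $U$ be uniformly distributed on a finite group of unitaries of a finite-dimensional space $\mathcal{H}_m$.
Let $a_i^{(m)} \in \C^{d'}$ and $r_i \in \mathcal{H}_m$, and set $J_i := \mathsf{E}\, Ur_ir_i^*U^*$.
Suppose that $r_0 = 0$ and $\mathsf{E}\,Ur_i = 0$, and that as $m \to \infty$,
\[
a_i^{(m)} \to a_i, \quad \norm{J_i}_{\mathrm{op}} \to 0, \quad \norm{J_i}_{\mathrm F} = O(1), \quad \norm{r_i} \to \infty \text{ for } i \neq 0 .
\]
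Form a new data-set by spreading each weight $w_i$ uniformly over the vectors $a_i^{(m)} \oplus Ur_i$.
For large $m$, Algorithm \ref{alg} on this data-set converges to an attracting cycle of the same period.
Moreover, with $\Phi$ the map of the original data-set,
\[
\sup_{k \geq 0} \norm{\rho_{k+1} - \Phi^k(a_0a_0^*) \oplus 0}_1 \to 0 .
\]
\end{lemma}

The proof is in Appendix \ref{app_lift}.

Take $\Lambda = 2$ if $\theta < 1$, and any $\Lambda \geq 2$ if $\theta = 1$.
Apply Proposition \ref{prop_cycle} in dimension four, with $u = -u' = \sqrt2\,e_2$.
Add the outcome $a_0 := e_0$ to $\mathcal{S}_h$, with weight $h^2$, and normalize all outcomes to unit length.
By Lemmas \ref{lem_persistence} and \ref{lem_model}, for small $h$ the orbit of $E_0$ stays within $O(h)$ of $E_0$ and converges to an attracting cycle of period $L$.

Now apply Lemma \ref{lem_lift} with $a_i^{(m)} = a_i$ and the group of signed permutation matrices on $\C^m$.
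For $i \neq 0$, let $r_i$ be $m^{1/4}$ times a standard basis vector, so that $J_i = m^{-1/2}I$.
We obtain a data-set in every large dimension $d = 4+m$.
Its iterates converge to an attracting cycle of period $L$, and stay within $O(h)$ of $E_0$ for all $k \geq 1$.

\subsection{Proof of Statements 1 and 2}

Use the data-set of Section \ref{sec_large} if $d$ is large enough, and that of Section \ref{sec_small} otherwise.
Normalize the outcomes so that their components in $\mathcal{E}$ have unit length.
Let $W = 1 - O(h^2)$ be the total weight of the frequent outcomes.
Set $\nu := m^{-1/2}$ for the data-set of Section \ref{sec_large}, and $\nu := 0$ for the other.

Apply Jensen's inequality to the frequent outcomes together, and to the copies of each other outcome separately.
The average of $p_i$ over such copies is at most one.
Thus
\[
f(\rho) \geq -W\log\Big( \frac{\rho_{00} + \Lambda\rho_{11}}{1+\Lambda} + \nu \Big), \qquad \forall \rho \in \mathcal{D} .
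\]
Evaluating $f$ at $(1-h)E_1 + h(E_0+E_1+E_2)/3$ gives $f^\star \leq \log((1+\Lambda)/\Lambda) + o(1)$ as $h \to 0$.
As $h, \nu \to 0$, it follows that every minimizer satisfies $\rho_{11} \to 1$, and so tends to $E_1$.
It also follows that $f - f^\star \geq \log\Lambda - o(1)$ on states within $O(h)$ of $E_0$.
Note that $\log 2 > 1/2$.
If $\theta = 1$, we take $\log\Lambda > 1/\delta$.
For small $h$ and $\nu$, all the claimed distance and function value bounds then hold for this data-set, with a positive margin.

These properties survive small changes of the weights.
They also survive the addition, with small weights, of fixed outcomes whose values $p_i$ are positive on the closure of the orbit.
For the iterates, this is Lemma \ref{lem_persistence}.
For the optimization problem, normalize all outcomes to unit length.
Then $f$ is jointly lower semi-continuous in $(w,\rho)$ and continuous at positive definite $\rho$, and such states approach the optimal value.
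Hence $f^\star$ is continuous in $w$, and limits of minimizers are minimizers.

Generic vectors have positive $p_i$ on the closure of the orbit, which is countable.
Add $d^2$ of them with small weights, so that the matrices $a_ia_i^*$ span the Hermitian matrices.
The objective is now strictly convex.
Let $\rho^\natural$ be its minimizer, and take the measurement of Lemma \ref{lem_typical}, which is informationally complete.
By Hoeffding's inequality, the empirical frequencies lie in any fixed neighborhood of $w$ with probability at least $1 - C\eu^{-cn}$.
This proves the theorem. \qed

\section{Proof of Theorem \ref{thm_pauli}}

We first rebuild the cycle from coherent states, and then simulate each coherent state by Pauli outcomes.
We will use the following observation twice.
If the Gram matrices of lists of $\ell$ vectors converge to that of a list in $\C^{d'}$, where $d' \geq \ell$, then the lists have isometric copies in $\C^{d'}$ that converge to this list.
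This follows from the polar decomposition and the continuity of the matrix square root.

\subsection{Coherent States}

For $z \in \C$, set $\chi(z) := (z^r/\sqrt{r!})_{r \geq 0} \in \ell^2$, so that $\langle\chi(z),\chi(z')\rangle = \eu^{\bar zz'}$.
The vectors $\chi(0)$, $\chi(\sqrt\pi)$, and $\chi(\iu\sqrt\pi)$ have a real Gram matrix.
We may identify them with $e_1$, $e_1+u$, and $e_1+u'$, where $u$ and $u'$ are real, are orthogonal to $e_1$, and satisfy $u^\top u' = \eu^{\iu\pi} - 1 = -2$.
Apply Proposition \ref{prop_cycle} with these vectors, $\Lambda = 2$, and $d = 20$.

We can reduce to $\Lambda = 0$.
As $B \to \infty$, the two triples $(B^2, e_1, \pm\iu B)$ together contribute $2\bar\zeta_1e_1$ to $F$ and $2\theta e_1e_1^*$ to $T$, up to errors that vanish in $C^1$ on compact sets.
Indeed, they have $B^2/\pi_j = 1 \pm 2\im\zeta_1/B + O(B^{-2})$.
By Lemma \ref{lem_persistence}, we obtain a local model with $\Lambda = 0$ and at most $16$ triples, which has an attracting cycle of period $L$ with $(0,0)$ in its basin.
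The two frequent outcomes merge into the single outcome $e_0$.

Each $q_j$ is identified with $\gamma_j\chi(c_j)$ for some $\gamma_j > 0$ and $c_j \in \{0, \sqrt\pi, \iu\sqrt\pi\}$.
Since $\beta_j \neq 0$, we can choose $\sigma_j \in \C$ with $\gamma_j\eu^{-\sigma_j} = -\bar\beta_j$.
For large $M$, set $h := \eu^{-M^2/2}$ and
\[
a_0 := \chi(0)\otimes\chi(0), \qquad
a_j := h\gamma_j\eu^{-\sigma_j}\, \chi(M + \sigma_j/M)\otimes\chi(c_j) .
\]
Then, for $i, j \neq 0$,
\[
\langle a_0,a_j\rangle = -h\bar\beta_j, \qquad
\langle a_i,a_j\rangle = \langle q_i,q_j\rangle\, \eu^{\bar\sigma_i\sigma_j/M^2} .
\]
The list is therefore isometric to one of the form $e_0$, $q_j^{(M)} - h\bar\beta_je_0$ in $\C^{20}$, with $q_j^{(M)} \to q_j$ as $M \to \infty$.
Give $a_j$ the weight $h^2v_j$, and $a_0$ the rest.
By Lemmas \ref{lem_persistence} and \ref{lem_model}, for large $M$ this data-set has an attracting cycle of period $L$ with $a_0a_0^*$ in its basin.

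Fix such an $M$, with all $M + \sigma_j/M \neq 0$.
Perturb the weights to rational numbers, and drop the scalar factors.
Every outcome now has the form $\chi(z_i)\otimes\chi(z_i')$, with $z_i \neq 0$ for $i \neq 0$.

\subsection{Proof of Statement 1}

For $z \in \C$, define a Pauli outcome $s(z)$ on $m$ qubits as follows.
Put $\lfloor|\re z|\sqrt m\rfloor$ qubits in $(1, \operatorname{sign}\re z)$, put $\lfloor|\im z|\sqrt m\rfloor$ qubits in $(1, \iu\operatorname{sign}\im z)$, and put the rest in $(1,0)$.
Denote the factors of the first two kinds by $(1,\omega_1), \ldots, (1,\omega_\ell)$, so $\ell = O(\sqrt m)$.

The average of $s(z)$ over all permutations of the qubits is its projection onto the symmetric subspace.
In the orthonormal basis of this subspace indexed by the number $r$ of ones, its coefficients are
\[
\binom{m}{r}^{-1/2} \sum_{l_1 < \cdots < l_r} \omega_{l_1}\cdots\omega_{l_r} .
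\]
They converge to $z^r/\sqrt{r!}$, because $\prod_l(1 + x\omega_l/\sqrt m) \to \eu^{xz}$ locally uniformly in $x$.
Their squared moduli are at most $\binom{\ell}{r}^2/\binom{m}{r} \leq (\ell^2/m)^r/r!$.
By dominated convergence, the average tends to $\chi(z)$ in $\ell^2$.

Let $s_i := s(z_i)\otimes s(z_i')$, and let $U$ permute the two blocks of $m$ qubits independently and uniformly at random.
Set $a_i^{(m)} := \mathsf{E}\,Us_i$ and $r_i := s_i - a_i^{(m)}$.
The Gram matrix of the vectors $a_i^{(m)}$ converges to that of the coherent states.
We may thus identify a $20$-dimensional space of invariant vectors containing them with $\C^{20}$, in such a way that $a_i^{(m)} \to a_i$.
Let $\mathcal{H}_m$ be its orthogonal complement.

We check the remaining conditions of Lemma \ref{lem_lift}.
There are at most $17$ vectors $a_i$, so they do not span $\C^{20}$.
Clearly $r_0 = 0$ and $\mathsf{E}\,Ur_i = 0$.
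Since $\norm{s(z)}^2 = 2^\ell$, we have $\norm{r_i} \to \infty$ for $i \neq 0$.

Next, $\norm{J_i}_{\mathrm F}^2 \leq \mathsf{E}|\langle s_i,Us_i\rangle|^2$.
In one block, the squared overlap is at most $4^X$, where $X$ counts the qubits at which neither vector has the factor $(1,0)$.
Expanding $4^X = (1+3)^X$ gives
\[
\mathsf{E}\,4^X \leq \sum_r 3^r\binom{\ell}{r}\Big(\frac{\ell}{m}\Big)^r \leq \eu^{3\ell^2/m} = O(1) .
\]
So $\norm{J_i}_{\mathrm F} = O(1)$.

Finally, $J_i$ commutes with the permutations and vanishes on invariant vectors.
For $m \geq 5$, every irreducible representation of the symmetric group $S_m$, other than the trivial and sign representations, has dimension at least $m-1$.
The sign representation does not occur in $(\C^2)^{\otimes m}$.
Hence every non-zero eigenvalue of $J_i$ has multiplicity at least $m-1$, and
\[
\norm{J_i}_{\mathrm{op}} \leq \norm{J_i}_{\mathrm F}/\sqrt{m-1} \to 0 .
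\]

Lemma \ref{lem_lift} now applies.
The resulting data-set consists of the Pauli outcomes $Us_i$ with rational weights, so it comes from a finite sample. \qed

\subsection{Proof of Statement 2}

Take the sample from Statement 1 for $\theta = 1$, with iterates $\rho_k$ and an ML estimate $\rho^\star$.
Its cycle has period three.
Form the $N$-fold product data-set, with outcomes $a_{i_1}\otimes\cdots\otimes a_{i_N}$ and weights $w_{i_1}\cdots w_{i_N}$.
It is again a finite sample of Pauli outcomes.
Its matrix $R$ at $\rho^{\otimes N}$ is $R(\rho)^{\otimes N}$.
Therefore its iterates are $\rho_k^{\otimes N}$, the state $(\rho^\star)^{\otimes N}$ is an ML estimate, and the optimization error is $N(f(\rho_k) - f^\star)$.

The closure of $\{\rho_k\}$ is compact and contains no solution, since solutions are fixed points.
Thus $\inf_k (f(\rho_k) - f^\star) > 0$, which gives the first bound for large $N$.

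For the second bound, apply the measurement of Lemma \ref{lem_typical} to $\rho_k$.
It produces the $i$-th outcome with probability $w_{k,i} := w_ip_i(\rho_k)/p_i(\rho^\star)$.
Only solutions give the distribution $w$.
By compactness,
\[
\kappa := \sup_k \sum_i \sqrt{w_iw_{k,i}} < 1 .
\]
By strict concavity of the logarithm, all ML estimates of the product data-set have the same values $p_i$.
Under the product measurement, they therefore all give the distribution $w^{\otimes N}$.
The distribution given by $\rho_k^{\otimes N}$ is at total variation distance at least $1 - \kappa^N$ from it, because $\min(x,y) \leq \sqrt{xy}$.
The distance between two states is at least the total variation distance between their outcome distributions.
Taking $N$ large completes the proof. \qed

\appendix

\section{Proof of Lemma \ref{lem_persistence}} \label{app_persistence}

Choose a point of the cycle, and a norm in which the derivative of $\Phi^L$ at that point has norm less than one.
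On every small closed ball $\mathcal{B}$ around the point, $\Phi^L$ is a contraction into the interior of $\mathcal{B}$.
The same holds for $\Phi_j^L$ when $j$ is large, with a uniform contraction factor and a uniform margin.
Its fixed point gives an attracting cycle.
The period is $L$, because the points of this cycle are close to $L$ distinct points.

The orbit of $x$ enters the interior of $\mathcal{B}$ in finitely many steps.
For large $j$, so does the perturbed orbit, and it then returns to $\mathcal{B}$ every $L$ steps.
The iterates of a contraction, perturbed by errors that tend to zero, converge to its fixed point.
Uniform convergence of the orbits follows because $\mathcal{B}$ can be arbitrarily small. \qed

\section{Proof of Lemma \ref{lem_model}} \label{app_model}

Let $\sigma$ be the middle matrix in \eqref{eq_chart}.
Then $\tr(D\sigma D) = 1 + O(h^2)$.
Up to normalization, the iteration maps $\sigma$ to $\tilde G\sigma\tilde G^*$, where $\tilde G := D^{-1}GD$.

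A rare outcome has $p_j = h^2\pi_j(1 + O(h^2))$.
Its contribution to $D^{-1}RD$ is
\[
\frac{v_j}{\pi_j}\begin{pmatrix} 0 & 0 \\ -\beta_jq_j & q_jq_j^* \end{pmatrix} + O(h^2) .
\]
The frequent outcomes have $p_\pm = 1 \pm 2h\sqrt\Lambda\im\zeta_1 + O(h^2)$.
Up to a factor tending to one, they contribute
\[
\frac12\sum_\pm \frac{1}{p_\pm}
\begin{pmatrix} 1 & \mp\iu h\sqrt\Lambda\,e_1^* \\ \pm\iu h^{-1}\sqrt\Lambda\,e_1 & \Lambda e_1e_1^* \end{pmatrix}
= \begin{pmatrix} 1 & 0 \\ -2\iu\Lambda(\im\zeta_1)e_1 & \Lambda e_1e_1^* \end{pmatrix} + O(h) .
\]
An added outcome $z$ has $p = |z_0|^2(1 + O(h/|z_0|))$, and contributes $O(\omega/(h|z_0|^2))$.
All these estimates hold in $C^1$ on compact sets, locally uniformly in the triples.

Thus $\tilde G$ tends to a matrix $\left(\begin{smallmatrix} 1 & 0 \\ g & T \end{smallmatrix}\right)$.
Since $\zeta_1 - 2\iu\im\zeta_1 = \bar\zeta_1$, it satisfies $g + T\zeta = \mu\zeta + \theta F$.
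Congruence by this matrix maps $(\zeta,V)$ to $(g + T\zeta, TVT)$. \qed

\section{Proof of Lemma \ref{lem_lift}} \label{app_lift}

\emph{The orbit.}
Consider a state $X \oplus Y$, where $Y$ commutes with the group.
All copies of the $i$-th outcome have the same value $p_i = a_i^{(m)*}Xa_i^{(m)} + \tr(J_iY)$.
Since $\mathsf{E}\,Ur_i = 0$,
\[
R = \sum_i \frac{w_i}{p_i}\big(a_i^{(m)}a_i^{(m)*} \oplus J_i\big) .
\]
So all iterates have this form.

At $I/d$, we have $p_i = (\norm{a_i^{(m)}}^2 + \norm{r_i}^2)/d$.
Also $d \to \infty$, because $\tr J_i \to \infty$ while $\norm{J_i}_{\mathrm{op}} \to 0$.
Hence $G_0/(\theta d) - w_0a_0a_0^*\oplus 0$ tends to zero in the Frobenius norm.
Since $\rho_1 \propto G_0^2$, we get $\norm{\rho_1 - a_0a_0^*\oplus 0}_1 \to 0$.

Write $\rho_k = (1-\nu_k)\sigma_k \oplus Y_k$, with $\nu_k := \tr Y_k$.
Let $\Phi_m$ be the map of the data-set $(w_i, a_i^{(m)})$.
Fix a compact neighborhood of the closure of the orbit of $a_0a_0^*$ on which all $p_i$ are bounded below.
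While $\sigma_k$ stays in this neighborhood, $Z \geq 1$ gives
\[
\nu_{k+1} \leq (\mu + o(1))^2\nu_k, \qquad \sigma_{k+1} = \Phi_m(\sigma_k) + O(\nu_k) .
\]
Apply Lemma \ref{lem_persistence}, setting the errors to zero after a first exit from the neighborhood.
It shows that there is no exit for large $m$, and gives the convergence to a cycle and the uniform estimate.

\emph{Attraction.}
Linearize the new map at a point $\sigma \oplus 0$ of this cycle, in a direction $\left(\begin{smallmatrix} X & C \\ C^* & Y \end{smallmatrix}\right)$.
At this point, write $G = G' \oplus G''$, where $G'' = \mu I + o(1)$ in the operator norm.
The block $Y$ is mapped to $G''YG''/Z$, which is a contraction.
It remains to consider the invariant subspace $Y = 0$.
There the blocks $X$ and $C$ decouple, because $\mathsf{E}\,Ur_i = 0$.
The block $X$ follows the linearization of $\Phi_m$, whose cycle is attracting.

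The variation of the off-diagonal block of $R$ is
\[
-\sum_i \frac{2w_i}{p_i^2}\, a_i^{(m)}\, \mathsf{E}\big[ \re(a_i^{(m)*}CUr_i)\,(Ur_i)^* \big] .
\]
By the Cauchy--Schwarz inequality, its Frobenius norm is $O(\max_i\norm{J_i}_{\mathrm{op}})\norm{C}_{\mathrm F}$.
Thus $C$ is mapped to $\mu G'C/Z$, up to an error $o(1)\norm{C}_{\mathrm F}$.

For the original data-set, the product of the matrices $\mu G/Z$ over one period has spectral radius less than one.
To see this, take a unit vector $e$ orthogonal to all $a_i$; the original cycle is supported on $e^\perp$.
For $x \perp e$, the linearization acts on $xe^* + ex^*$ by $x \mapsto \mu Gx/Z$, and that cycle is attracting.
On $e$ itself, the matrix $\mu G/Z$ equals $\mu^2/Z < 1$.
A fixed power of the product therefore has operator norm less than one.
For large $m$, the same power of the linearized return map contracts $C$ in the Frobenius norm. \qed

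\end{document}
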